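# How many multipliers does an exact penalty-Lagrangian function need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable exact merit function for a problem with $m$ equality constraints and simple bounds can treat each multiplier as a variable or compute it from the gradient of the objective. The first choice enlarges the problem, and the second can destroy its sparsity. We ask how many extra variables are needed when the sparsity is prescribed.

We assume linear independence of the active constraints. We consider smooth merit functions that use first derivatives of the objective and preserve the global solutions of the problem and of its small perturbations. The number of extra variables is bounded below by a minimum rank formed from the constraint Jacobian and the sparsity pattern. For affine constraints this bound is attained.

On a cubic mesh of fixed dimension, with coupling radius $R$, $O(m/R)$ variables suffice for arbitrary nonlinear nearest-neighbour constraints. For a semilinear elliptic control problem with bounded controls, the least number is asymptotic to $m/R$ when $R$ is large and the mesh is much wider than $R$. In the same regime, for constant coefficients and inactive bounds, it has order $m/R^c$. Here $c$ is the codimension of the complex variety on which the symbol of the constraints loses rank.

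## 1. Introduction

We study the family of problems

$$
\min\ f(x)\qquad \text{s.t.}\qquad h(x)=b,\qquad l\le x\le u, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, $1\le m\le n$, and the bounds $l<u$ are finite. The map $h$ and the box $\mathcal B=[l,u]$ are fixed. The data are $f$ and $b$, and the nominal value of $b$ is zero.

We write $\mathcal F_b$ for the feasible set, $\mathcal F=\mathcal F_0$, and $v(f,b)$ for the optimal value. The set of free variables at $x$ is $\mathcal M_0(x)=\{i:l_i<x_i<u_i\}$. A feasible $x$ is a Karush-Kuhn-Tucker (KKT) point with multiplier $\lambda$ if $-\nabla f(x)-\nabla h(x)\lambda$ is normal to $\mathcal B$ at $x$. The following assumption holds throughout.

**Assumption 1.** *The set $\mathcal F$ is nonempty, and every $x\in\mathcal F$ satisfies the linear independence constraint qualification (LICQ): the rows of $\nabla h(x)$ indexed by $\mathcal M_0(x)$ have rank $m$.*

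There are two classical kinds of differentiable exact merit function. Exact penalty functions [9, 12, 4] add no variables, but they solve a linear system involving all the constraints. The recent constructions in [8, 20] also require such a system, and [18] develops an inner iteration to solve it over a network. Exact augmented Lagrangians [3] preserve sparsity, but they add one variable per constraint.

Di Pillo, Liuzzi and Lucidi [5], following [6], combine the two kinds. In their function $P(x,\lambda;\varepsilon)$, the multipliers of the bounds on $x_i$ are computed from the $i$-th component of the gradient of the Lagrangian, with no matrix inversion. The $m$ multipliers of the equalities remain variables.

Is this the best division? More generally, suppose that constraint $j$ may interact with $\partial f/\partial x_i$ only for $i$ in a prescribed set $\mathcal N_j$. How many variables must then be added? We show that the answer is governed by

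$$
\kappa(x)=\min\big\{\operatorname{rank}(I+M\nabla h(x)):\ M\in\mathbb R^{m\times n},\ M_{ji}=0\text{ unless } i\in\mathcal N_j\cap\mathcal M_0(x)\big\}. \tag{2}
$$

For the class of merit functions defined below, at least $\max_{x\in\mathcal F}\kappa(x)$ variables are needed, provided that $\mathcal F$ has more than one point. This many suffice when $h$ is affine. We then determine the least number exactly, asymptotically, or up to constants for several large-scale structures.

The closest work we know concerns polynomial optimization. Nie [13] expresses multipliers as polynomials in $x$. Qu and Tang [16] preserve sparsity in such expressions by adding variables on the overlaps between blocks. These papers construct constrained reformulations, and we know of no earlier lower bound on the number of added variables. The number (2) is a real instance of the min-rank of index coding with coded side information [1, 2], where it is the optimal length of a scalar linear code. Its role in exact penalization appears to be new.

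We use Euclidean norms, and $I$ denotes an identity matrix. A subscript consisting of an index set selects components or rows. Fix a vector $\alpha>0$ and let $\mathcal S=\{x:l-\alpha<x<u+\alpha\}$. Objectives are measured in the $C^2$ norm on $\bar{\mathcal S}$.

**Definition 1 (Merit formula).** *A merit formula with $k$ multiplier variables is a $C^1$ function $\Psi(x,y,t,g,r)$ on $\mathcal S\times\mathbb R^k\times\mathbb R\times\mathbb R^n\times\mathbb R^m$ whose multiplier estimate*

$$
\Lambda(x,y,t,g)=\nabla_r\Psi(x,y,t,g,0)
$$

*is also $C^1$. It assigns to Problem (1) the merit function*

$$
\Phi_{f,b}(x,y)=\Psi\big(x,y,f(x),\nabla f(x),h(x)-b\big).
$$

*The formula has pattern $\mathcal N=(\mathcal N_1,\dots,\mathcal N_m)$ if $\partial\Lambda_j/\partial g_i=0$ whenever $i\notin\mathcal N_j$.*

The dependence on $x$ and $y$ is otherwise unrestricted, so derivatives of $h$ may appear and $y$ may have any meaning. A sum of terms has pattern $\mathcal N$ if no term contains both $r_j$ and $g_i$ with $i\notin\mathcal N_j$. The function $P$ of [5] has $k=m$ and $\Lambda=y$. Fletcher's function has $k=0$ and, in general, a full pattern.

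**Definition 2 (Exactness).** *A formula is exact near $f$ if there are a neighbourhood of $(f,0)$ and a bounded set $\mathcal Y\subset\mathbb R^k$ with the following property. For all $(\tilde f,b)$ in the neighbourhood, the global minimizers of $\Phi_{\tilde f,b}$ lie in $\mathcal S\times\mathcal Y$, and their $x$-components are precisely the global solutions of Problem (1) with data $(\tilde f,b)$.*

**Definition 3 (Least number of multiplier variables).** *Let $\mathcal K\subseteq\mathcal F$ be compact. We denote by $k^*(\mathcal K)$ the least $k$ such that, for every $f$ whose global minimizers on $\mathcal F$ lie in $\mathcal K$, some formula with $k$ multiplier variables and pattern $\mathcal N$ is exact near $f$.*

The set $\mathcal K$ represents prior knowledge about the solutions, and $\mathcal K=\mathcal F$ means that there is none. The formula, including any penalty parameter, may depend on $f$.

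Section 2 constructs an exact function with $k$ multiplier variables. Section 3 proves the lower bound and the formula for $k^*$. Section 4 treats networks and meshes. Three technical proofs are given in the appendices.

## 2. An exact penalty-Lagrangian function with $k$ multiplier variables

### 2.1. The merit function $Q(x,y;\varepsilon)$

We take from [5] the weights

$$
w_i(x)=\frac{(x_i-l_i)^2(u_i-x_i)^2}{(x_i-l_i)^2+(u_i-x_i)^2},\qquad l_i\le x_i\le u_i,
$$

and set them to zero outside $[l_i,u_i]$. The matrix $W(x)=\operatorname{diag}\{w(x)\}$ is of class $C^1$.

**Definition 4 (Splitting).** *A splitting of order $k$ on a compact set $\mathcal D\subset\mathcal S$ is a pair $M(x)=K(x)W(x)\in\mathbb R^{m\times n}$, $U(x)\in\mathbb R^{m\times k}$, with $K$ and $U$ of class $C^1$ on a neighbourhood of $\mathcal D$, such that on this neighbourhood*

$$
G=U^T\nabla h^TW\nabla h\,U\ \text{ is positive definite},\qquad \operatorname{range}(I+M\nabla h)\subseteq\operatorname{range}U .
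$$

*It has pattern $\mathcal N$ if $M_{ji}=0$ for $i\notin\mathcal N_j$. For $k=0$ the conditions reduce to $I+M\nabla h=0$.*

Given a splitting, $y\in\mathbb R^k$ and $\varepsilon>0$, define

$$
\lambda=M\nabla f+Uy,\qquad z=\nabla f+\nabla h\,\lambda,\qquad \varphi=U^T\nabla h^TWz,
$$

$$
r=h(x)-b,\qquad d=\operatorname{proj}_{\mathcal B}(x-\varepsilon z)-x,\qquad \theta=(\|r\|^2+\|d\|^2)^{1/2}.
$$

The merit function is

$$
Q(x,y;\varepsilon)=f(x)+\lambda^Tr+z^Td+\frac{\theta^2}{2\varepsilon}+\|\varphi\|^2. \tag{3}
$$

The terms in $d$ are those of the regularized gap function [10] and of the forward-backward envelope [15]. They replace the bound terms of $P$. The choice $M=0$, $U=I$ keeps all the multipliers of the equalities, as in [5], while $k=0$ gives an exact penalty function.

The analysis rests on a left inverse of $\nabla h$ that is never computed. Put

$$
\Xi=UG^{-1}U^T\nabla h^TW\nabla h,\qquad J=UG^{-1}U^T\nabla h^TW-(I-\Xi)M .
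$$

The matrix $I-\Xi$ annihilates $\operatorname{range}U$. This range contains the columns of $I+M\nabla h$, as well as the vector $Mz=(I+M\nabla h)\lambda-Uy$. Therefore

$$
J\nabla h=I,\qquad Jz=UG^{-1}\varphi,\qquad J=\tilde JW, \tag{4}
$$

with $\tilde J$ continuous. In particular, LICQ holds at every point of $\mathcal D\cap\mathcal F_b$.

### 2.2. The gradient of $Q(x,y;\varepsilon)$

The function

$$
z^Td+\frac{\|d\|^2}{2\varepsilon}=\frac1{2\varepsilon}\operatorname{dist}(x-\varepsilon z,\mathcal B)^2-\frac\varepsilon2\|z\|^2
$$

is $C^1$ in $(x,z)$, with partial gradients $-z-d/\varepsilon$ and $d$. Hence $Q$ is $C^1$, and

$$
\nabla_xQ=\frac1\varepsilon(\nabla h\,r-d)+\nabla_x\lambda\,r+\nabla_xz\,d+2\nabla_x\varphi\,\varphi, \tag{5}
$$

$$
\nabla_yQ=U^T(r+\nabla h^Td)+2G\varphi. \tag{6}
$$

### 2.3. Exactness properties of $Q(x,y;\varepsilon)$

LICQ implies Robinson's regularity condition. By [17], there are $c_0,\delta_0>0$ such that $\mathcal F_b\neq\emptyset$ and

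$$
\operatorname{dist}(x,\mathcal F_b)\le c_0\big(\|h(x)-b\|+\operatorname{dist}(x,\mathcal B)\big) \tag{7}
$$

for $\|b\|\le\delta_0$ and $x$ near $\mathcal F$. After adjusting the constants, (7) holds on all of $\bar{\mathcal S}$, because its right-hand side is bounded away from zero away from $\mathcal F$. It also follows that the solution set of Problem (1) is upper semicontinuous at every $(f,0)$.

In the rest of this section we fix $\Gamma>0$ and assume $\|f\|_{C^2}\le\Gamma$ and $\|b\|\le\delta_0$. The letter $C$ denotes constants independent of $f,b,\varepsilon$ and of $(x,y)\in\mathcal D\times\mathbb R^k$. Since $\varphi(x,y)=\varphi(x,0)+Gy$, we have

$$
\|y\|+\|\lambda\|+\|z\|\le C(1+\|\varphi\|). \tag{8}
$$

**Proposition 2.1.** *There is $\bar\varepsilon>0$, independent of $f$ and $b$, such that for all $\varepsilon\le\bar\varepsilon$ and $(x,y)\in\mathcal D\times\mathbb R^k$,*

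$$
Q(x,y;\varepsilon)\ge v(f,b)+\frac{\theta^2}{8\varepsilon}+\frac12\|\varphi\|^2 .
$$

**Proof.** See Appendix A. □

**Proposition 2.2.** *The function $Q$ has the following properties.*

(i) *If $\bar x\in\mathcal D$ is a KKT point with multiplier $\bar\lambda$, there is $\bar y$ with $\|\bar y\|\le C$ and $\lambda(\bar x,\bar y)=\bar\lambda$. For every $\varepsilon>0$, the pair $(\bar x,\bar y)$ is stationary for $Q$ and $Q(\bar x,\bar y;\varepsilon)=f(\bar x)$.*

*Moreover, for all $\varepsilon$ below a threshold independent of $f$ and $b$:*

(ii) *every stationary point $(x,y)\in\mathcal D\times\mathbb R^k$ gives a KKT point $x$ with multiplier $\lambda(x,y)$;*

(iii) *every local minimizer with $x\in\operatorname{int}\mathcal D$ gives a local solution of Problem (1);*

(iv) *if $\mathcal D$ contains the global solutions, these are precisely the $x$-components of the global minimizers of $Q$ on $\mathcal D\times\mathbb R^k$.*

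**Proof.** Point (i). The KKT conditions give $W(\nabla f+\nabla h\bar\lambda)=0$. Hence $\bar\lambda-M\nabla f=(I+M\nabla h)\bar\lambda=U\bar y$ for some $\bar y$. At this pair $r$, $d$ and $\varphi$ vanish. Now apply (3), (5), (6) and (8).

Point (ii). Appendix B shows that $r$, $d$ and $\varphi$ vanish at such a point. The equations $r=0$, $d=0$ are the KKT conditions.

Point (iii). By the preceding argument, $Q(x,y;\varepsilon)=f(x)$. For feasible $x'$ near $x$, let $y'=-G(x')^{-1}\varphi(x',0)$. Then $\varphi(x',y')=0$, and $y'\to y$ as $x'\to x$. At $(x',y')$, the vector $d$ minimizes $z^Td+\|d\|^2/(2\varepsilon)$ subject to $x'+d\in\mathcal B$, and $d=0$ is admissible. Thus $f(x)\le Q(x',y';\varepsilon)\le f(x')$.

Point (iv). The global solutions are KKT points by LICQ. Combine point (i) with Proposition 2.1. □

**Remark 1.** We do not rely on the exactness results stated in [5]. They assume LICQ on $\mathcal F$ and the extended Mangasarian-Fromovitz condition on $\mathcal S\setminus\mathcal F$, and these assumptions are incompatible when $m\ge1$. Indeed, at a minimizer of $h_1$ over $\mathcal B$, the vector $-\nabla h_1$ is a nonnegative combination of the gradients of the active bounds, which violates both conditions. Our statements on stationary points concern only $\mathcal D$. In Section 4.2 this set is a neighbourhood of $\mathcal F$.

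## 3. The least number of multiplier variables

### 3.1. A lower bound

The proof uses two competing solutions to show that the least value of an exact merit function is an increasing function of the optimal value. Differentiation with respect to $b$ then forces $\Lambda$ to reproduce the multiplier, up to a fixed affine change. A dimension count finishes the argument.

**Proposition 3.1.** *Let $\bar x$ and $\hat x$ be distinct points of $\mathcal F$. There is an objective $f^*$ whose global minimizers on $\mathcal F$ are $\bar x$ and $\hat x$, such that every formula with pattern $\mathcal N$ that is exact near $f^*$ has $k\ge\kappa(\bar x)$.*

**Proof.** *Step 1: a family of problems.* By LICQ, there is a set of $m$ free variables at $\bar x$ whose rows in $\nabla h(\bar x)$ are independent. Let $\mathcal J$ be its complement. The map $x\mapsto(h(x),x_{\mathcal J})$ is a diffeomorphism on a small ball around $\bar x$. For small $b$, let $\xi(b)$ be the point of this ball with $h(\xi(b))=b$ and $\xi(b)_{\mathcal J}=\bar x_{\mathcal J}$. It belongs to $\mathcal F_b$ and has the same active bounds as $\bar x$. Define $\hat{\mathcal J}$ and $\hat\xi(b)$ in the same way, on a disjoint ball around $\hat x$.

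Choose smooth cutoff functions $\omega,\hat\omega$ with values in $[0,1]$, supported in these balls and equal to one near their centres. Let $\bar\pi_i$ be $1$ if $\bar x_i=l_i$, $-1$ if $\bar x_i=u_i$, and $0$ otherwise. Consider

$$
\begin{aligned}
f(x)={}&\omega(x)\big[s-\mu^Th(x)+\pi^T(x-\bar x)+\|(x-\bar x)_{\mathcal J}\|^2\big]\\
&+\hat\omega(x)\big[t+\|(x-\hat x)_{\hat{\mathcal J}}\|^2\big]+1-\omega(x)-\hat\omega(x).
\end{aligned} \tag{9}
$$

Here $s,t\in\mathbb R$ and $\mu\in\mathbb R^m$ are small, and $\pi$ is close to $\bar\pi$ and has the same support. Let $f^*$ correspond to $s=t=0$, $\mu=0$ and $\pi=\bar\pi$.

Put $a=s-\mu^Tb$. On $\mathcal F_b$, the first bracket is at least $a$, with equality in the first ball only at $\xi(b)$. The second bracket is at least $t$, with equality in the second ball only at $\hat\xi(b)$. Thus $\xi(b)$ is a solution exactly when $a\le t$, the point $\hat\xi(b)$ is a solution exactly when $t\le a$, and there are no others. The gradients of $f$ at these points are $\pi-\nabla h(\xi(b))\mu$ and $0$.

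*Step 2: the least value of the merit function.* Let $\Psi$ have pattern $\mathcal N$ and be exact near $f^*$. Take $\mathcal Y$ in Definition 2 to be a closed ball. From now on all parameters are small enough for exactness to apply. The function

$$
\chi(t,b)=\min_{y\in\mathcal Y}\Psi(\hat\xi(b),y,t,0,0)
$$

is Lipschitz continuous near the origin. If $a\le t$, exactness gives

$$
\min\Phi_{f,b}=\min_{y\in\mathcal Y}\Psi\big(\xi(b),y,a,\pi-\nabla h(\xi(b))\mu,0\big).
$$

The right-hand side does not involve $t$. For $t=a$ the point $\hat\xi(b)$ is also a solution, and therefore

$$
\min\Phi_{f,b}=\chi(s-\mu^Tb,\,b)\qquad\text{whenever } s-\mu^Tb\le t. \tag{10}
$$

If $a<t$, then $\hat\xi(b)$ is not a solution, so $\chi(a,b)<\chi(t,b)$. Thus $\chi$ is strictly increasing in its first argument.

Fix a small $\bar t>0$. By continuity, there is $\tau_0>0$ such that $\chi(\bar t,b)-\chi(0,b)>\tau_0\bar t$ for all small $b$. By the theorems of Rademacher and Fubini, $\chi$ has points of differentiability $(t_0,b_0)$ with $0<t_0<\bar t$, with $b_0$ arbitrarily close to zero, and with

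$$
\tau=\partial_t\chi(t_0,b_0)\ge\tau_0 .
$$

Fix one such point. Write $\beta=\nabla_b\chi(t_0,b_0)$ and $\xi=\xi(b_0)$.

*Step 3: recovery of the multiplier.* Let $\Delta$ be the diagonal matrix with ones in the positions $\mathcal M_0(\bar x)$ and zeros elsewhere. For $\mu$ in a small open ball around zero, choose in (9)

$$
s=t_0+\mu^Tb_0,\qquad t=2\bar t,\qquad \pi=\bar\pi+(I-\Delta)\nabla h(\xi)\mu .
$$

Then $f(\xi)=t_0$ and $\nabla f(\xi)=g_\mu:=\bar\pi-\Delta\nabla h(\xi)\mu$. Let $(\xi,y)$, with $y\in\mathcal Y$, minimize $\Phi_{f,b_0}$. By (10), for $b$ near $b_0$,

$$
\Psi(\xi,y,t_0,g_\mu,b_0-b)\ge\chi\big(t_0-\mu^T(b-b_0),\,b\big),
$$

with equality at $b_0$. The gradients of the two sides at $b_0$ therefore agree, which means that

$$
E(\mu,y):=\mu-\tau^{-1}\big(\Lambda(\xi,y,t_0,g_\mu)+\beta\big)=0. \tag{11}
$$

So (11) has a solution $y\in\mathcal Y$ for every $\mu$ in an open subset of $\mathbb R^m$.

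*Step 4: the dimension count.* The map $E$ is $C^1$, and its Jacobian with respect to $\mu$ is

$$
I+M\nabla h(\xi),\qquad M=\tau^{-1}\frac{\partial\Lambda}{\partial g}\,\Delta .
$$

This matrix $M$ has the zero entries required in (2) at $\bar x$.

Suppose that the Jacobian has rank at least $k+1$ at every solution of (11) with $y\in\mathcal Y$. Near each such solution, $k+1$ components of $E$ have independent gradients. The solutions are then covered by countably many $C^1$ submanifolds of $\mathbb R^{m+k}$ of dimension $m-1$. Their projections on the $\mu$-space have measure zero, which contradicts Step 3. Hence $\operatorname{rank}(I+M\nabla h(\xi))\le k$ for one of these matrices $M$.

Finally let $b_0\to0$. The matrices $M$ remain bounded, because $\tau\ge\tau_0$ and the arguments of $\Lambda$ stay in a compact set. Any limit is admissible in (2) and satisfies $\operatorname{rank}(I+M\nabla h(\bar x))\le k$. □

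**Remark 2.** The objective $f^*$ is nonconvex. Suppose that one also requires $\min\Phi_{f,b}=v(f,b)$, as holds for $Q$. Then (10) is true with $\chi(t,b)=t$, and the second solution is unnecessary. For affine $h$, the proof can then use the first bracket of (9) alone. Under this additional requirement, the bound persists for separable convex quadratic objectives.

### 3.2. A matching upper bound

**Proposition 3.2.** *Let the compact set $\mathcal K\subseteq\mathcal F$ be covered by the interiors of finitely many sets $\mathcal D_a$, $a=1,2,\dots$, each carrying a splitting of order $k$ with pattern $\mathcal N$. Then $k^*(\mathcal K)\le k$.*

**Proof.** Let $Q_a$ be the corresponding functions (3), and put

$$
Q_0=f+1+\varepsilon^{-1}\big(\|r\|^2+\operatorname{dist}(x,\mathcal B)^2\big).
$$

By (7), $Q_0>v(f,b)$ on $\mathcal S$ for small $\varepsilon$, uniformly for the data allowed in Section 2.3.

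Choose smooth functions $\omega_a$ with values in $[0,1]$ and support in $\operatorname{int}\mathcal D_a$, such that at each point near $\mathcal K$ at least one of them equals one. Define weights $\vartheta_a$ and shifts $y^a$ as follows.

- If $k=0$, let $\vartheta_a=\omega_a\prod_{a'<a}(1-\omega_{a'})$. There are no shifts.
- If $k\ge1$, let $y^a=3a\,e_1/\varepsilon$ and $\vartheta_a=\omega_a(x)\,\eta(\varepsilon(y-y^a))$. Here $\eta$ is smooth, has values in $[0,1]$, is supported in the unit ball, and equals one near zero.

In both cases $\sum_a\vartheta_a\le1$. The function

$$
\Phi=\sum_a\vartheta_a\,Q_a(x,y-y^a;\varepsilon)+\Big(1-\sum_a\vartheta_a\Big)Q_0
$$

comes from a merit formula with $\Lambda=\sum_a\vartheta_a\big(M_ag+U_a(y-y^a)\big)$. This formula has pattern $\mathcal N$.

Fix $\varepsilon$ small. Proposition 2.1 gives $\Phi\ge v(f,b)$. Equality requires $\sum_a\vartheta_a=1$, which bounds $y$. It also requires $Q_a=v(f,b)$ for some $a$, which makes $x$ a global solution.

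Conversely, consider data close to a nominal problem whose solutions lie in $\mathcal K$. Every solution $\bar x$ is then close to $\mathcal K$. If $k=0$, Proposition 2.2(i) gives $\Phi(\bar x)=v(f,b)$. If $k\ge1$, choose $a$ with $\omega_a(\bar x)=1$, and let $\bar y$ be given by Proposition 2.2(i). Since $\|\bar y\|\le C$, we have $\eta(\varepsilon\bar y)=1$ for small $\varepsilon$. Hence $\Phi(\bar x,y^a+\bar y)=v(f,b)$. □

We can now state the main result.

**Proposition 3.3.** *Under Assumption 1, let $\mathcal K\subseteq\mathcal F$ be compact and contain at least two points. For every pattern $\mathcal N$,*

$$
k^*(\mathcal K)\ge\max_{x\in\mathcal K}\kappa(x).
$$

*Equality holds if $h$ is affine.*

**Proof.** The inequality follows from Proposition 3.1. Now let $h$ be affine, and put $k=\max_{\mathcal K}\kappa$. For $x\in\mathcal K$, take $M$ attaining (2). Take a matrix $U$ with $k$ independent columns whose range contains that of $I+M\nabla h$.

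On a small closed ball around $x$, the weights $w_i$ with $i\in\mathcal M_0(x)$ are positive. Thus $M=KW$ with $K$ of class $C^1$, and $G$ is positive definite by LICQ. The constant pair $(M,U)$ is therefore a splitting on this ball. Cover $\mathcal K$ by the interiors of finitely many such balls and apply Proposition 3.2. □

**Remark 3.** The function glued together in Proposition 3.2 may have stationary points that are not KKT points, and its cutoffs depend on all of $x$. When a single splitting is available, one can use $Q$ itself on $\mathcal D$, with all the properties in Proposition 2.2. This is the case for every upper bound in the next section.

## 4. Large-scale problems

We estimate $\kappa$ by two observations, both immediate from (2).

**(U)** Let $\mathcal H$ be a set of constraints. Suppose that each unit vector $e_j$ is a combination of the $e_{j'}$, $j'\in\mathcal H$, and of the rows of $\nabla h(x)$ indexed by $\mathcal N_j\cap\mathcal M_0(x)$. Then $\kappa(x)\le|\mathcal H|$.

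**(L)** Let $\mathcal J$ be a set of constraints and $\mathcal V$ a subspace of $\mathbb R^m$. Suppose that $(\nabla h(x)\mu)_i=0$ for all $\mu\in\mathcal V$, $j\in\mathcal J$ and $i\in\mathcal N_j\cap\mathcal M_0(x)$. Then $(I+M\nabla h)\mu$ agrees with $\mu$ on $\mathcal J$ for every admissible $M$. Hence $\kappa(x)\ge\dim\{\mu_{\mathcal J}:\mu\in\mathcal V\}$.

Throughout this section $R\ge1$ is an integer.

### 4.1. Network constraints

Consider a connected graph with nodes $0,1,\dots,m$ and one flow variable per arc. Let $h_j$ be the flow balance at node $j\ge1$. Let $\mathcal N_j$ consist of the arcs with both ends within distance $R$ of $j$.

**Proposition 4.1.** *If no bound is active at $x$, then $\kappa(x)$ is the least size of a set $\mathcal H\subseteq\{1,\dots,m\}$ such that every node is within distance $R$ of $\mathcal H\cup\{0\}$.*

**Proof.** With $e_0=0$, the vector $e_j-e_{j'}$ is a signed sum of the rows of $\nabla h$ along a shortest path from $j$ to $j'$. So (U) gives one inequality.

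For the other, let $T=I+M\nabla h$ attain (2), and let $\mathcal H$ index a basis among its columns. If $j$ is farther than $R$ from node $0$, row $j$ of $T$ has sum one and is supported within distance $R$ of $j$. Being nonzero, it has a nonzero entry in a column of $\mathcal H$. □

For $R=1$, minimizing $\kappa(x)+1$ over the choice of node $0$ gives the domination number of the graph. Computing $\kappa$ is therefore NP-hard [11].

### 4.2. Nonlinear constraints on a mesh

Let $\Omega=\{1,\dots,N\}^D$, and measure distances in $\mathbb Z^D$ by the maximum norm $|\cdot|$. Each site of $\Omega$ carries $p$ constraints, so that $m=pN^D$. Each variable has a site, and a constraint depends only on variables within distance one. The set $\mathcal N_j$ consists of the variables within distance $R$ of constraint $j$.

The first construction is the elimination of subdomain interiors used in domain decomposition [19].

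**Proposition 4.2.** *For all such constraints satisfying Assumption 1, a compact neighbourhood of $\mathcal F$ carries a splitting with pattern $\mathcal N$ and order*

$$
k\le\frac{2D\,m}{R+2}.
$$

*In particular, $k^*(\mathcal F)$ satisfies the same bound.*

**Proof.** Let $\mathcal H$ contain the constraints at the sites with a coordinate congruent to $-1$ or $0$ modulo $R+2$. Then $|\mathcal H|\le2Dm/(R+2)$. The remaining constraints, indexed by $\mathcal C$, form cells with at most $R$ sites per side. Different cells are at distance at least three, so they share no variables.

By LICQ, $B=\nabla h^TW\nabla h$ is positive definite near $\mathcal F$. Its principal submatrix $B_{\mathcal C,\mathcal C}$ is block diagonal, with one block per cell. Set

$$
M=-I_{\mathcal C}^TB_{\mathcal C,\mathcal C}^{-1}I_{\mathcal C}\nabla h^TW,\qquad U=(I+M\nabla h)I_{\mathcal H}^T .
$$

Then $(I+M\nabla h)I_{\mathcal C}^T=0$ and $I_{\mathcal H}U=I$, so this pair is a splitting of order $|\mathcal H|$. A nonzero row of $M$ involves only variables within distance one of its cell, and hence within distance $R$ of its constraint. □

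With this splitting, the matrices to be inverted have order at most $pR^D$, whatever the size of the mesh. If $f$ is a sum of nearest-neighbour terms, $Q$ is a sum of terms of diameter $O(R)$.

The order $m/R$ cannot be improved. Consider the semilinear elliptic control problem with a state $x_s$ and a control $x'_s$ at each $s\in\Omega$, and with constraints

$$
h_s=2D\,x_s-\sum_{\tilde s\in\Omega,\ \|\tilde s-s\|_1=1}x_{\tilde s}+\psi(x_s)-x'_s , \tag{12}
$$

where $\psi$ is $C^2$ and nondecreasing. By strong monotonicity, each control determines a unique state. We take the bounds on the states wide enough to be inactive for all admissible controls. The Jacobian with respect to the states is positive definite, so Assumption 1 holds.

**Proposition 4.3.** *For the constraints (12), with $N\ge2$,*

$$
2N^{D-1}\Big\lfloor\frac N{2R+4}\Big\rfloor\le k^*(\mathcal F)\le2N^{D-1}\Big\lceil\frac N{2R+2}\Big\rceil .
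$$

*Thus $k^*(\mathcal F)\sim m/R$ as $R\to\infty$ and $N/R\to\infty$.*

**Proof.** Call the sites with a given first coordinate a layer. The component of $\nabla h\,\mu$ belonging to the state $x_s$ is

$$
(2D+\psi'(x_s))\mu_s-\sum_{\tilde s\in\Omega,\ \|\tilde s-s\|_1=1}\mu_{\tilde s}. \tag{13}
$$

The values of (13) on one layer, together with $\mu$ on that layer and on one adjacent layer, determine $\mu$ on the other adjacent layer.

For the upper bound, choose at most $\lceil N/(2R+2)\rceil$ pairs of adjacent layers so that every layer is within distance $R$ of one of them. Let $\mathcal H$ be their union. March outwards from the nearest pair. By induction, this expresses $\mu_s$ in terms of $\mu_{\mathcal H}$ and of the quantities (13) within distance $R$ of $s$. The coefficients are polynomials in the values of $\psi'$. We obtain an identity $I+M\nabla h=UI_{\mathcal H}$, where $I_{\mathcal H}U=I$ and $M$ is supported on the states. The weights of the states are positive near $\mathcal F$, so this is a splitting there. Proposition 3.2 applies.

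For the lower bound, take a feasible point at which all controls are at a bound. Choose $\lfloor N/(2R+4)\rfloor$ disjoint slabs of $2R+4$ layers, and let $\mathcal J$ consist of the two middle layers of each slab. Arbitrary values of $\mu$ on $\mathcal J$ can be extended, by marching, so that (13) vanishes on the $2R+2$ inner layers of each slab. These layers contain all the free variables in $\mathcal N_j$, $j\in\mathcal J$. By (L), $\kappa\ge|\mathcal J|$, and Proposition 3.3 applies. □

### 4.3. Constraints with constant coefficients

When the bounds are inactive, far fewer variables may suffice. Place $q$ variables $x_s\in\mathbb R^q$ at each site within distance one of $\Omega$, and let

$$
h_s(x)=\sum_{|a|\le1}A_ax_{s+a}-\beta_s,\qquad s\in\Omega,
$$

with $A_a\in\mathbb R^{p\times q}$. Define the symbol and its characteristic variety by

$$
A(\zeta)=\sum_{|a|\le1}A_a\zeta^{-a},\qquad Z=\{\zeta\in(\mathbb C\setminus\{0\})^D:\operatorname{rank}A(\zeta)<p\}.
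$$

As in the theory of multidimensional systems [14], let $\mathcal R$ be the ring of real Laurent polynomials in $\zeta$, and consider the module $\mathcal Q=\mathcal R^p/A(\zeta)\mathcal R^q$.

**Proposition 4.4.** *Suppose that Assumption 1 holds. Let $\mathcal K\subseteq\mathcal F\cap\operatorname{int}\mathcal B$ be compact with at least two points. There are positive constants $c_1,c_2,R_0$, depending only on the symbol, such that for $R\ge R_0$ and $N\ge4R+3$:*

(i) *if $Z$ is empty, then $k^*(\mathcal K)=0$;*

(ii) *if $Z$ is nonempty and has complex codimension $c$, then*

$$
c_1\frac m{R^c}\le k^*(\mathcal K)\le c_2\frac m{R^c};
$$

(iii) *if $Z$ is finite and $\nu=\dim_{\mathbb R}\mathcal Q$, then*

$$
\nu\Big\lfloor\frac N{2R+R_0}\Big\rfloor^D\le k^*(\mathcal K)\le\nu\Big\lceil\frac N{2R-R_0}\Big\rceil^D .
$$

**Proof.** See Appendix C. □

Every exponent $c=1,\dots,D$ occurs. The discrete divergence in $c$ coordinate directions has symbol $(1-\zeta_1,\dots,1-\zeta_c)$, whose variety has codimension $c$.

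For a control system $x_{s+1}=\mathsf Ax_s+\mathsf Bx'_s$ over $N$ periods, the symbol is $[\zeta^{-1}I-\mathsf A,\,-\mathsf B]$. Then $\nu$ is the number of nonzero uncontrollable eigenvalues, counted with multiplicity. With inactive bounds, the least number of multiplier variables is asymptotic to $\nu N/(2R)$ if $\nu>0$. It is zero, for a radius independent of $N$, exactly when every state can be steered to the origin in finitely many steps.

Active bounds can change the exponent. With $\psi=0$, the control in (12) contributes a unit entry to the symbol, so $Z$ is empty. Yet Proposition 4.3 requires about $m/R$ variables, because the controls may saturate.

## 5. Conclusions

Under LICQ, and within the class of Definitions 1 and 2, the minimum rank (2) limits how far multiplier variables can be replaced by sparse multiplier functions. It gives the exact limit for affine constraints, and the exact asymptotic limit for the nonlinear control problem (12). On a mesh, the $m$ multiplier variables of the penalty-Lagrangian approach can be reduced to $O(m/R)$ using only local linear algebra, and this order is optimal.

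Three questions remain open. We have no exact formula for general nonlinear constraints. We do not know whether $\max\kappa$ variables suffice for affine constraints when spurious stationary points must also be excluded and no single splitting of that order exists. Finally, our results count variables: they do not estimate how the threshold of the penalty parameter, or the conditioning of $Q$, depends on $N$ and $R$.

## Appendix

### A. Proof of Proposition 2.1

Let $\theta_0>0$ be a small constant, independent of $f$, $b$ and $\varepsilon$.

Suppose first that $\theta\le\theta_0$. Put $e=r+\nabla h^Td$ and $\sigma=d-J^Te$. Then $\|\sigma\|\le C\theta$, so $x+\sigma\in\mathcal S$ if $\theta_0$ is small. By (4), $\nabla h^T\sigma=-r$, and hence

$$
\|h(x+\sigma)-b\|\le C\theta^2 .
$$

Let $\delta_i(x)=\max\{0,\min\{x_i-l_i,u_i-x_i\}\}$. This function is Lipschitz with constant one, and $w_i\le\delta_i^2\le C\delta_i$. Since $J=\tilde JW$,

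$$
|(J^Te)_i|\le C\theta\,\delta_i(x)\le C\theta\big(\delta_i(x+d)+|d_i|\big).
$$

The point $x+d$ lies in $\mathcal B$. If $C\theta_0\le1$, it follows that $\operatorname{dist}(x+\sigma,\mathcal B)\le C\theta^2$. By (7) and Taylor's formula,

$$
v(f,b)\le f(x+\sigma)+C\theta^2\le f(x)+\nabla f^T\sigma+C\theta^2 .
$$

Moreover, by (4),

$$
\nabla f^T\sigma=z^T\sigma-\lambda^T\nabla h^T\sigma=z^Td-(Jz)^Te+\lambda^Tr\le z^Td+\lambda^Tr+C\theta\|\varphi\| .
$$

Substituting in (3) and using $C\theta\|\varphi\|\le\frac12\|\varphi\|^2+\frac12C^2\theta^2$, we get

$$
Q\ge v(f,b)+\Big(\frac1{2\varepsilon}-C\Big)\theta^2+\frac12\|\varphi\|^2 .
$$

This proves the claim for small $\varepsilon$.

Now suppose that $\theta\ge\theta_0$. We have

$$
\lambda^Tr+z^Td\ge-\frac{\theta^2}{4\varepsilon}-\varepsilon(\|\lambda\|^2+\|z\|^2).
$$

Together with (8) and $f(x)\ge v(f,b)-2\Gamma$, this gives

$$
Q\ge v(f,b)-2\Gamma-C\varepsilon+\frac{\theta^2}{4\varepsilon}+(1-C\varepsilon)\|\varphi\|^2 .
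$$

For small $\varepsilon$ we have $C\varepsilon\le\frac12$ and $\theta_0^2/(8\varepsilon)\ge2\Gamma+C\varepsilon$, and the claim follows. □

### B. Proof of point (ii) of Proposition 2.2

Let $\nabla Q=0$ at $(x,y)\in\mathcal D\times\mathbb R^k$. By (6), $\|\varphi\|\le C\theta$. Since $\|d\|\le\operatorname{dist}(x,\mathcal B)+\varepsilon\|z\|$, inequality (8) gives $\theta\le C(1+\varepsilon\|\varphi\|)$. For small $\varepsilon$, these two bounds imply $\|\varphi\|\le C$. Thus $y$, $z$ and the Jacobians in (5) are uniformly bounded, and (5) yields

$$
\|\nabla h\,r-d\|\le C\varepsilon\theta . \tag{14}
$$

Consider an index with $w_i>0$ and $d_i+\varepsilon z_i\ne0$. Then $l_i<x_i<u_i$, and $x_i+d_i$ is at a bound. Hence $w_i\le C|d_i|$ and $|d_i+\varepsilon z_i|\le\varepsilon|z_i|$. It follows that

$$
\|W(d+\varepsilon z)\|\le C\varepsilon\theta . \tag{15}
$$

By (4),

$$
r=J(\nabla h\,r-d)+\tilde JW(d+\varepsilon z)-\varepsilon UG^{-1}\varphi .
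$$

So (14) and (15) give $\|r\|\le C\varepsilon\theta$. Using (14) again, $\|d\|\le C\varepsilon\theta$. Therefore $\theta=0$ for small $\varepsilon$, and then $\varphi=0$. □

### C. Proof of Proposition 4.4

By Proposition 3.3, $k^*(\mathcal K)$ equals the constant value $\kappa$ of (2) in the interior of the box.

Identify a finitely supported function $\mathbb Z^D\to\mathbb R^p$ with an element of $\mathcal R^p$, with site $s$ corresponding to $\zeta^s$. The row of $\nabla h$ for the $i$-th variable at site $s$ is then the restriction to $\Omega$ of $\zeta^sA(\zeta)e_i$. Let $\mathcal R_L$ be the space of Laurent polynomials supported in $|s|\le L$. Let $H(L)$ be the dimension of the image of $\mathcal R_L^p$ in $\mathcal Q$. In this appendix, constants depend only on the symbol. We need two algebraic facts.

(a) If $Z$ is empty, then $H\equiv0$. Otherwise $H(L)$ lies between two positive multiples of $(L+1)^{D-c}$.

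(b) Every element of $\mathcal R_L^p\cap A(\zeta)\mathcal R^q$ equals $A(\zeta)\gamma$ for some $\gamma\in\mathcal R^q_{C(L+1)}$.

To obtain them, write $\mathcal R$ as the quotient of $\mathbb R[\zeta_1,\dots,\zeta_D,\zeta_1',\dots,\zeta_D']$ by the relations $\zeta_i\zeta_i'=1$. Total degree then corresponds to $\|s\|_1$, which lies between $|s|$ and $D|s|$.

For a nonzero finitely generated module over a polynomial ring, the dimension of the part of degree at most $L$ is eventually a polynomial in $L$. Its degree is the Krull dimension of the module [7]. The complexification of $\mathcal Q$ has support $Z$, which gives (a).

Next, take a Gröbner basis of the preimage of $A(\zeta)\mathcal R^q$, for an order compatible with degree. Division expresses each element of degree at most $L$ in terms of this basis, with coefficients of degree at most $L$ [7, Chapter 15]. The finitely many basis elements map to fixed elements of $A(\zeta)\mathcal R^q$, which gives (b).

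*Upper bound in (i) and (ii).* Cover $\Omega$ by $\lceil N/(2L+1)\rceil^D$ cubes of radius $L$. In each cube, select $H(L)$ unit vectors whose images span the image of that cube in $\mathcal Q$. By (b), every unit vector of the cube is a combination of the selected ones and of vectors $\zeta^sA(\zeta)e_i$, with $s$ within distance $C(L+1)$ of the centre. Restrict these identities to $\Omega$. If $C(L+1)+L\le R$, then (U) gives

$$
\kappa\le H(L)\Big\lceil\frac N{2L+1}\Big\rceil^D .
$$

Take the largest such $L$ and apply (a).

*Lower bound in (ii) and (iii).* The linear functionals on $\mathcal Q$ are the functions $\mu:\mathbb Z^D\to\mathbb R^p$ orthogonal to all the vectors $\zeta^sA(\zeta)e_i$. Their restrictions to a cube of radius $L$ form a space of dimension $H(L)$.

Place $\lfloor N/(2L+2R+3)\rfloor^D$ disjoint cubes of radius $L+R+1$ in $\Omega$. Let $\mathcal J$ be the set of constraints in their concentric cubes of radius $L$. Let $\mathcal V$ consist of the vectors that agree, on each large cube separately, with some functional on $\mathcal Q$. For $j\in\mathcal J$, each row indexed by $\mathcal N_j$ is supported in the corresponding large cube, and so it annihilates $\mathcal V$. By (L),

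$$
\kappa\ge H(L)\Big\lfloor\frac N{2L+2R+3}\Big\rfloor^D .
$$

The choice $L=R$ proves (ii). If $Z$ is finite, then $H(L)=\nu$ for some fixed $L$, which proves the lower bound in (iii).

*Upper bound in (iii).* Choose $\nu$ unit vectors whose images form a basis of $\mathcal Q$. Multiplication by $\zeta^s$ is invertible on $\mathcal Q$, so every translate of this set is again a basis. Express the unit vectors at the origin, and the translates of the basis by one step in any coordinate direction, in terms of the basis. These finitely many identities use vectors $\zeta^sA(\zeta)e_i$ with $|s|\le C'$, for a fixed integer $C'$.

Cover $\Omega$ by $\lceil N/(2R-2C'+1)\rceil^D$ cubes of radius $R-C'$, and select the translated basis at the centre of each cube. Join a site $s$ to the centre of its cube by a lattice path that is monotone in each coordinate. Composing the identities along this path expresses the unit vectors at $s$ through the selected basis, using only rows within distance $R$ of $s$. Restrict to $\Omega$ and apply (U). Enlarging $R_0$ completes the proof. □
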